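# THE LIMIT OF ACCELERATION FOR REFLECTION METHODS WITH A DYNAMIC STEPSIZE FOR THE SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split equality problem $x\in C$, $y\in Q$, $Ax=By$, scaled so that $\|AA^*+BB^*\|=1$. Suppose that it is linearly regular with constant $\kappa\ge2$ and that the nonzero spectrum of $AA^*+BB^*$ lies in $[1-\delta,1]$. We study all methods that only compose, and take convex combinations of, reflections in $C\times Q$ and gradient steps within the range of the dynamic stepsize. In the worst case, they need order $(\kappa+\delta\kappa^2)\log(1/\varepsilon)$ projections to reach relative error $\varepsilon\le1/4$, even if their parameters are chosen with full knowledge of the problem. The method of Zhong, Peng, Dong and Qin attains this order with constant parameters chosen from $\kappa$ and $\delta$. We also determine its worst-case order for every admissible pair of constant parameters.

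**Keywords.** Split equality problem; Dynamic stepsize; Lower bound; Linear convergence; Reflection.

## 1. Introduction

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces, not both zero. Given nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split equality problem (SEP) of Moudafi [1] asks for $x\in C$ and $y\in Q$ with $Ax=By$. With $S=C\times Q$ and $T(x,y)=Ax-By$, it reads

$$\text{find } z\in\Gamma:=S\cap\ker T. \tag{1.1}$$

We suppose that $\Gamma\neq\emptyset$ and scale the problem so that $\|T\|=1$.

The basic method for (1.1) is the projected gradient iteration $z_{k+1}=P_S(z_k-\lambda_kT^*Tz_k)$; see [2]. Dong, He and Zhao [3] and Vuong, Strodiot and Nguyen [4] chose $\lambda_k$ without using operator norms. Their rules, which are of Polyak type [5], take a step between $0$ and $2g(z_k)$, where

$$g(z)=\frac{\|Tz\|^2}{\|T^*Tz\|^2}\,T^*Tz,\qquad g(z)=0\ \text{ if } Tz=0.$$

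In 2020, Zhong, Peng, Dong and Qin [6], building on [7], combined this step with a reflection. In terms of $R_S=2P_S-I$ and $R_T=I-2g$, their Algorithm 1 is

$$z_{k+1}=\Big(1-\frac\alpha2\Big)z_k+\frac\alpha2R_S\big((1-\gamma)z_k+\gamma R_Tz_k\big),\qquad \alpha\in(0,2),\ \gamma\in(0,1). \tag{1.2}$$

They proved weak convergence, observed numerically that (1.2) outperforms the method of [4], and asked whether it converges linearly.

The usual hypothesis for linear convergence is the regularity condition

$$d(z,\Gamma)\le\kappa\|Tz\|\quad\text{for all } z\in S, \tag{1.3}$$

or its version on bounded sets [8]. Under (1.3), projected gradient steps halve the error in $O(\kappa^2)$ iterations, and restarted inertial methods do so in $O(\kappa)$ iterations [9]. For relaxed reflections in two convex sets, Davis and Yin [10] gave bounds that are quadratic in the regularity constant.

Exact reflections can accelerate without inertia. Fält and Giselsson proved this for two subspaces [11], and locally for manifolds and for convex sets with an identification property [12]; see [13, 14] for recent work on subspaces and manifolds. Averaging with restarts has a similar effect on sharp primal-dual problems [15]. One may therefore hope that some schedule, averaging or restart of (1.2) reaches the order $\kappa$. Oracle lower bounds such as [16, 17] cannot exclude this, because they also apply to accelerated methods.

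We show that the answer depends on a second parameter, the *anisotropy* $\delta\in[0,1]$ in

$$\|Tz\|^2\ge(1-\delta)\,d(z,\ker T)^2\quad\text{for all } z. \tag{1.4}$$

Equivalently, the nonzero spectrum of $AA^*+BB^*$ lies in $[1-\delta,1]$. Every problem satisfies (1.4) with $\delta=1$. Two-set convex feasibility has $\delta=0$, and $\delta$ is small when the rows of $[A,-B]$ are nearly orthonormal. Let $\mathcal P(\kappa,\delta)$, $\kappa\ge2$, be the class of problems satisfying (1.3) and (1.4). We prove the following.

1. Every method built from $R_S$, $R_T$ and convex combinations needs order $\kappa+\delta\kappa^2$ projections per halving of the error on some problem in $\mathcal P(\kappa,\delta)$. This holds even if applications of $R_T$ are free. For large $\delta\kappa$, one cone in $\mathbb R^3$ defeats all these methods at once (Theorems 3.3 and 3.8).

2. The bound is attained by the last iterate of (1.2) with $\alpha=1$ and $1-\gamma=(\delta+1/\kappa)/3$ (Theorem 3.8). Without (1.3), the optimal worst-case residual of these methods after $k$ projections has order $1/k+\sqrt{\delta/k}$ (Corollary 3.9).

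3. For all constant $\alpha$ and $\gamma$, the worst-case number of iterations of (1.2) per halving on $\mathcal P(\kappa,\delta)$ is, up to absolute constants,
$$\mathcal N=\frac{\big(1+\kappa(1-\gamma+\delta)\big)^2}{\alpha\gamma(1-\gamma)}+\frac1{2-\alpha} \tag{1.5}$$
(Theorems 3.7 and 4.3). The upper bound needs (1.3) only on a ball. It therefore answers the question of [6] for Algorithm 1 under bounded linear regularity.

Thus any fixed anisotropy, however small, raises the optimal order of these methods from $\kappa$ to $\kappa^2$. To our knowledge, no lower bound beyond the order $\kappa$ was known for this class.

Section 2 defines the class of methods and collects the properties of $g$. Section 3 proves the lower bound and the matching upper bound. Section 4 gives the examples showing that (1.5) is sharp.

## 2. Preliminaries

We use the following notation:

(1) $\Pi$ is the orthogonal projection onto $(\ker T)^\perp$;

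(2) $|\cdot|$ is the Euclidean norm of $\mathbb R^2$;

(3) the constants $c_0,c_1,c_2$, and those implied by $O(\cdot)$, are absolute.

Two standard facts [18] are needed. First, $\|R_Sz-a\|\le\|z-a\|$ for $a\in S$. Second, if $S$ is a cone, then $P_S$ is positively homogeneous and $\langle z-P_Sz,P_Sz\rangle=0$.

**Definition 2.1.** For a set $Y$, let $[Y]$ be the smallest closed convex set that contains $Y$ and is mapped into itself by $R_T$. Given $z_0$, the sets of points *reachable with $k$ projections* are

$$X_0=[\{z_0\}],\qquad X_{k+1}=[X_k\cup R_S(X_k)].$$

If $z\in X_k$ and $0\le\theta\le2$, then $z-\theta g(z)\in X_k$ and $z+\theta(P_Sz-z)\in X_{k+1}$. Hence $X_k$ contains the $k$th iterate of

- the projected gradient method with $0\le\lambda_k\le2/\|T\|^2$, or with the stepsizes of [3, 4];
- the iteration (1.2) with arbitrary sequences $\alpha_k\in[0,2]$ and $\gamma_k\in[0,1]$.

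The definition also allows Mann and ergodic averaging, Halpern anchoring at earlier points, restarts, and any number of dynamic gradient steps between projections. It places no restriction on how the parameters are selected.

**Lemma 2.2.** *Assume (1.4), and write $g=g(z)$. Then*

(i) *$g\perp\ker T$, $\langle g,z\rangle=\|g\|^2$, $\|R_Tz\|=\|z\|$ and $\|Tz\|\le\|g\|\le d(z,\Gamma)$;*

(ii) *if $\delta\le1/2$, then $\|\Pi z\|\le2\|g\|$ and $\|\Pi z-g\|\le2\delta\|g\|$;*

(iii) *$\|T(z-g)\|\le2\delta\|g\|$.*

*Proof.* We may assume that $Tz\ne0$.

(i) The first three statements follow from the definition. Next, $\|g\|=\|Tz\|^2/\|T^*Tz\|\ge\|Tz\|$. The last inequality follows from $\|g\|^2=\langle g,z-a\rangle$ for $a\in\Gamma$.

(ii) On $(\ker T)^\perp$ we have $(1-\delta)I\le T^*T\le I$. Since $g$ is the orthogonal projection of $\Pi z$ onto the line spanned by $T^*Tz$,
$$\|\Pi z-g\|\le\|\Pi z-T^*Tz\|\le\delta\|\Pi z\|.$$
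Thus $\|g\|\ge\|\Pi z\|/2$, and both claims follow.

(iii) For $\delta\le1/2$, use (ii). For $\delta>1/2$, the identity $\langle Tz,Tg\rangle=\|Tz\|^2$ gives $\|T(z-g)\|^2=\|Tg\|^2-\|Tz\|^2\le\|g\|^2$. □

## 3. Main results

We begin with the lower bound. Alternating reflections accelerate by building up a component orthogonal to $\ker T$, which acts as momentum. If $T$ has two different nonzero singular values, then $R_T$ slowly turns this component towards a singular direction. We construct a cone whose reflection shrinks the component near the singular directions, so that it can never become large.

Let $A$ be a real matrix with $\|A\|=1$ such that $A^*A$ has the eigenvalues $0$ and $m=1-\delta\in(0,1)$. Take $H_2=Q=\{0\}$, so that $T=A$ and $S=C$. Choose orthonormal eigenvectors of $A^*A$ for the eigenvalues $0,1,m$, and use them to identify their span with $\mathbb R\times\mathbb R^2$. For parameters

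$$0<t\le c_0\delta m^3,\qquad 0<\rho\le c_0, \tag{3.1}$$

define a closed convex cone in this span by

$$C=\{s(1,t\rho v):s\ge0,\ v\in D\},\qquad D=\{v\in\mathbb R^2:|v-b|\le1\},\qquad b=\big(\tfrac45,\tfrac45\big).$$

The disc $D$ crosses both coordinate axes but misses the origin. Indeed, $1/8\le|v|\le3$ on $D$. The constant $c_0\in(0,1/20)$ will be decreased finitely many times.

Fix an even $C^\infty$ function $\chi:\mathbb R^2\to[0,1]$ whose support is compact and disjoint from the axes, and which equals $1$ on

$$\big\{\zeta:\ \tfrac12\le|\zeta|\le2,\ \min(|\zeta_1|,|\zeta_2|)\ge|\zeta|/10\big\}.$$

With $E=\operatorname{diag}(1,2)$, put

$$F(\zeta)=\langle E\zeta,\zeta\rangle,\qquad \phi(\zeta)=2\chi(\zeta)\langle E\zeta,b\rangle,\qquad V=F-t\phi,\qquad \Omega=\{\zeta:V(\zeta)\le1\}.$$

The function $\phi$ is odd, smooth and compactly supported, and it depends on no parameter. For small $c_0$, therefore, $V$ is convex and $|t\phi|\le1/4$. Hence $\Omega$ is compact and convex, and

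$$\{|\zeta|\le3/5\}\subseteq\Omega\subseteq\{|\zeta|\le2\}. \tag{3.2}$$

The next two lemmas show that both reflections preserve the cone over $\Omega$.

**Lemma 3.1.** *Assume (3.1) with $c_0$ small enough. If $\zeta\in\Omega$, then $R_T(1,\rho\zeta)=(1,\rho\zeta')$ with $\zeta'\in\Omega$.*

*Proof.* We may assume that $\zeta\neq0$. By the definition of $g$,

$$\zeta'=\big((1-2\lambda)\zeta_1,\ (1-2\lambda m)\zeta_2\big),\qquad \lambda=\frac{\zeta_1^2+m\zeta_2^2}{\zeta_1^2+m^2\zeta_2^2}\in\Big[1,\frac1m\Big],$$

and $|\zeta'|=|\zeta|$ by Lemma 2.2(i). Let $\omega(\zeta)=\zeta_1^2\zeta_2^2/|\zeta|^2$. Since $F(\zeta)=|\zeta|^2+\zeta_2^2$ and $1-\lambda m=\delta\zeta_1^2/(\zeta_1^2+m^2\zeta_2^2)$,

$$F(\zeta)-F(\zeta')=4\lambda m(1-\lambda m)\zeta_2^2\ge4m\delta\,\omega(\zeta). \tag{3.3}$$

The function $\omega$ has a positive minimum on the support of $\chi$, so $|\phi|\le L\omega$ for an absolute constant $L$. From $|1-2\lambda|\le2/m$ and $|1-2\lambda m|\le1$ we get $\omega(\zeta')\le4\omega(\zeta)/m^2$. Therefore

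$$t|\phi(\zeta')-\phi(\zeta)|\le\frac{5tL}{m^2}\,\omega(\zeta)\le5c_0L\,m\delta\,\omega(\zeta).$$

If $5c_0L\le4$, then (3.3) gives $V(\zeta')\le V(\zeta)\le1$. □

**Lemma 3.2.** *Assume (3.1) with $c_0$ small enough. If $\zeta\in\Omega$, then $R_S(1,\rho\zeta)=s'(1,\rho\zeta')$ with $\zeta'\in\Omega$ and $s'\ge1-18t\rho^2$.*

*Proof.* Let $z=(1,\rho\zeta)$. Its inner product with $(1,t\rho b)\in C$ is positive, so $P_Cz\ne0$. Write $P_Cz=\sigma(1,t\rho v)$ with $v\in D$ and $0<\sigma\le\|z\|\le2$. The relation $\langle z-P_Cz,P_Cz\rangle=0$ yields

$$|\sigma-1|=t\rho^2\,|\langle\zeta-\sigma tv,v\rangle|\le9t\rho^2.$$

Thus $s'=2\sigma-1\ge1-18t\rho^2$, and

$$\zeta'=\frac{2\sigma tv-\zeta}{2\sigma-1}=-\zeta+2tv+O(t\rho^2). \tag{3.4}$$

If $|\zeta|<1/2$, then $|\zeta'|\le3/5$ for small $c_0$, and $\zeta'\in\Omega$ by (3.2).

Now let $1/2\le|\zeta|\le2$. Minimizing the distance to $z$ over the slice of $C$ with first coordinate $\sigma$ shows that $\sigma tv$ is the point of the disc $\sigma tD$ nearest to $\zeta$. Since $\zeta$ lies outside that disc,

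$$v=b+\frac{\zeta-\sigma tb}{|\zeta-\sigma tb|}=b+\frac{\zeta}{|\zeta|}+O(t).$$

Insert this into (3.4). As $\phi$ is odd and Lipschitz, we obtain

$$F(\zeta')=F(\zeta)-4t\Big(\langle E\zeta,b\rangle+\frac{F(\zeta)}{|\zeta|}\Big)+O(t^2+t\rho^2),\qquad \phi(\zeta')=-\phi(\zeta)+O(t).$$

Consequently,

$$V(\zeta')-V(\zeta)=-4t\Big[\frac{F(\zeta)}{|\zeta|}+(1-\chi(\zeta))\langle E\zeta,b\rangle\Big]+O(t^2+t\rho^2). \tag{3.5}$$

At least one of the following three cases occurs.

- $\chi(\zeta)=1$. Then the bracket is at least $|\zeta|$.
- $|\zeta_2|<|\zeta|/10$. Then $|\langle E\zeta,b\rangle|\le0.96|\zeta|$ and $F(\zeta)/|\zeta|\ge|\zeta|$.
- $|\zeta_1|<|\zeta|/10$. Then $|\langle E\zeta,b\rangle|\le1.68|\zeta|$ and $F(\zeta)/|\zeta|\ge1.99|\zeta|$.

In each case the bracket is at least $|\zeta|/25\ge1/50$. The error term in (3.5) is $O(c_0t)$, so $V(\zeta')\le V(\zeta)$ for small $c_0$. □

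**Theorem 3.3.** *There is an absolute constant $c_1\ge1$ with the following property. Let $A$ be any real matrix with $\|A\|=1$, a nontrivial kernel, and a singular value $\sqrt{1-\delta}\in(0,1)$. Let $H_2=Q=\{0\}$, $\beta=\delta(1-\delta)^4$ and $\kappa\ge c_1/\beta$. Then there is a three-dimensional closed convex cone $C$ such that $\Gamma=\{0\}$, (1.3) holds, and for every $z_0\in C$,*

$$\|z\|\ge\frac12\exp\Big(-\frac{c_1k}{\beta\kappa^2}\Big)\|z_0\|\qquad\text{for all } k\ge0 \text{ and } z\in X_k.$$

*Proof.* Put $c_1=\max\{9/c_0^2,\ 2916/c_0\}$, $t=c_0\delta m^3$ and $\rho=9/(t\kappa\sqrt m)$. Then $\rho\le9/(c_0\beta\kappa)\le c_0$, so (3.1) holds. Let $C$ be the cone defined above. For $(s,p)\in C$ we have $|p|\ge st\rho/8$, and hence

$$\|(s,p)\|\le s+|p|\le\frac{9|p|}{t\rho}=\kappa\sqrt m\,|p|\le\kappa\|T(s,p)\|.$$

This proves that $\Gamma=\{0\}$ and that (1.3) holds.

Let $z_0=(s_0,p_0)\in C$. Then $s_0\ge\|z_0\|/2$. Define the increasing sequence of closed convex sets

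$$K_k=\{s(1,\rho\zeta):\ \zeta\in\Omega,\ s\ge(1-18t\rho^2)^ks_0\}.$$

Since $tD\subseteq\Omega$, we have $z_0\in K_0$. Both reflections are positively homogeneous, so Lemmas 3.1 and 3.2 give $R_T(K_k)\subseteq K_k$ and $R_S(K_k)\subseteq K_{k+1}$. By induction, $X_k\subseteq K_k$. Every $z\in X_k$ therefore satisfies

$$\|z\|\ge(1-18t\rho^2)^ks_0\ge e^{-36t\rho^2k}s_0.$$

It remains to note that $t\rho^2=81/(c_0\beta\kappa^2)$. □

**Remark 3.4.** The trivial second block is only a convenience. Take $Q=C$ and the operators $A/\sqrt2$ and $-A/\sqrt2$. Both reflections then preserve the diagonal $x=y$ and act on it as above. Since $\langle x,y\rangle\ge0$ for $x,y\in C$, we have $\|(x,y)\|\le\|x+y\|\le\kappa\|A(x+y)\|$. So (1.3) holds with constant $\sqrt2\kappa$, and the same lower bound holds from every $(x_0,x_0)$ with $x_0\in C$.

We return to a general problem (1.1) and show that the method of [6] matches the lower bound. In our notation it reads as follows.

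---

**Algorithm 1** (Zhong, Peng, Dong and Qin [6])

Choose $z_0$, $\alpha\in(0,2)$ and $\gamma\in(0,1)$. For $k\ge0$, set

$$g_k=g(z_k),\qquad u_k=P_S(z_k-2\gamma g_k),\qquad h_k=u_k+\gamma g_k-z_k,\qquad z_{k+1}=z_k+\alpha h_k.$$

---

Write $r_k=d(z_k,\Gamma)$, $\nu=1-\gamma$ and $\eta=\nu+\delta$. Let $\mathcal B$ be the closed ball with centre $P_\Gamma z_0$ and radius $r_0$. The first estimate extends [6, Lemma 3.2] from solutions to all points of $S$.

**Lemma 3.5.** *For every $a\in S$,*

$$\|z_{k+1}-a\|^2\le\|z_k-a\|^2-2\alpha\gamma\nu\|g_k\|^2-\alpha(2-\alpha)\|h_k\|^2+2\alpha\gamma\langle g_k,a\rangle, \tag{3.6}$$

$$\|z_{k+1}-a\|\le\|z_k-a\|+\alpha\|g_k\|. \tag{3.7}$$

*Moreover, $\{r_k\}$ is nonincreasing, $u_k\in S\cap\mathcal B$, and*

$$\sum_{k\ge i}\|g_k\|^2\le\frac{r_i^2}{2\alpha\gamma\nu},\qquad \sum_{k\ge i}\|h_k\|^2\le\frac{r_i^2}{\alpha(2-\alpha)}. \tag{3.8}$$

*Proof.* Let $w_k=z_k-2\gamma g_k$. Then $z_{k+1}=(1-\frac\alpha2)z_k+\frac\alpha2R_Sw_k$ and $R_Sw_k-z_k=2h_k$. Since $\|R_Sw_k-a\|\le\|w_k-a\|$, the triangle inequality gives (3.7). Expanding the square of the convex combination gives

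$$\|z_{k+1}-a\|^2\le\Big(1-\frac\alpha2\Big)\|z_k-a\|^2+\frac\alpha2\|w_k-a\|^2-\alpha(2-\alpha)\|h_k\|^2.$$

By Lemma 2.2(i),
$$\|w_k-a\|^2=\|z_k-a\|^2-4\gamma\nu\|g_k\|^2+4\gamma\langle g_k,a\rangle,$$
which proves (3.6). For $a\in\Gamma$, the inner product vanishes and $\|u_k-a\|\le\|w_k-a\|\le\|z_k-a\|$. The remaining claims follow by taking $a=P_\Gamma z_i$ and summing (3.6). □

The next lemma compares the last iterate with an average of the projections. Using earlier points as comparison points is a device from last-iterate analysis; see Shamir and Zhang [19].

**Lemma 3.6.** *Assume (1.4). For $N\ge1$, let*

$$\bar u=\frac1N\sum_{j<N}u_j,\qquad \bar g=\Big(\frac1N\sum_{j<N}\|g_j\|^2\Big)^{1/2},\qquad \bar h=\Big(\frac1N\sum_{j<N}\|h_j\|^2\Big)^{1/2}.$$

*Then*

$$\|T\bar u\|\le\frac{\|g_0\|+\|g_N\|}{\alpha N}+2\eta\bar g, \tag{3.9}$$

$$\|z_N-\bar u\|\le(3+2\alpha N\eta)\bar g+2\bar h+2\|g_0\|. \tag{3.10}$$

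*Proof.* Summing the updates gives

$$\alpha\sum_{j<k}u_j=z_k-z_0+\alpha\sum_{j<k}(z_j-\gamma g_j). \tag{3.11}$$

By Lemma 2.2, $\|Tz_j\|\le\|g_j\|$ and $\|T(z_j-\gamma g_j)\|\le2\eta\|g_j\|$. Applying $T$ to (3.11) with $k=N$ proves (3.9).

For (3.10), note that $z_{j+1}-u_j=\gamma g_j+(\alpha-1)h_j$ has norm at most $\|g_j\|+\|h_j\|$.

Suppose first that $\delta>1/2$. Then (3.7) with $a=u_j$ gives $\|z_N-u_j\|\le\|g_j\|+\|h_j\|+\alpha N\bar g$. Averaging over $j<N$ and using $2\eta>1$ proves (3.10).

Suppose now that $\delta\le1/2$. Summing (3.6) with $a=u_j$ over $j<k<N$, we find

$$\|z_N-u_j\|^2\le2\|g_j\|^2+2\|h_j\|^2+2\alpha\gamma\sum_{j<k<N}\langle g_k,\Pi u_j\rangle.$$

Average over $j<N$ and exchange the sums. By convexity,

$$\|z_N-\bar u\|^2\le2\bar g^2+2\bar h^2+\frac2N\sum_{k<N}\|g_k\|\,\Big\|\alpha\sum_{j<k}\Pi u_j\Big\|.$$

By (3.11) and Lemma 2.2(ii), the last norm is at most $2\|g_k\|+2\|g_0\|+2\alpha N\eta\bar g$. Hence

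$$\begin{aligned}\|z_N-\bar u\|^2&\le(6+4\alpha N\eta)\bar g^2+4\bar g\|g_0\|+2\bar h^2\\&\le(8+4\alpha N\eta)\bar g^2+2\bar h^2+2\|g_0\|^2,\end{aligned}$$

which implies (3.10). □

**Theorem 3.7.** *Assume (1.4), and assume that the inequality in (1.3) holds on $S\cap\mathcal B$ with $\kappa\ge2$. Then Algorithm 1 satisfies*

$$r_k\le2\cdot2^{-k/(300\mathcal N)}\,r_0\qquad(k\ge0),$$

*where $\mathcal N$ is given by (1.5).*

*Proof.* Take $N=\lceil\kappa/\alpha\rceil$, so that $\kappa\le\alpha N\le2\kappa$. Since $\bar u\in S\cap\mathcal B$, Lemma 3.6 gives

$$r_N\le\|z_N-\bar u\|+\kappa\|T\bar u\|\le(3+6\kappa\eta)\bar g+2\bar h+3\|g_0\|+\|g_N\|.$$

The same estimate holds with all indices shifted by any $i\ge0$. Square it, apply the Cauchy–Schwarz inequality to its four terms, and sum over $i$. Using $(3+6\kappa\eta)^2+10\le36(1+\kappa\eta)^2$ and (3.8), we obtain

$$\begin{aligned}\sum_{i\ge0}r_{i+N}^2&\le144(1+\kappa\eta)^2\sum_{k\ge0}\|g_k\|^2+16\sum_{k\ge0}\|h_k\|^2\\&\le\Big(\frac{72(1+\kappa\eta)^2}{\alpha\gamma\nu}+\frac8\alpha+\frac8{2-\alpha}\Big)r_0^2\le74\,\mathcal Nr_0^2.\end{aligned}$$

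By monotonicity, $(k-N+1)r_k^2\le74\mathcal Nr_0^2$ for $k\ge N$.

Since $(1+\kappa\eta)^2\ge4\kappa\nu$, we have $\mathcal N\ge4\kappa/\alpha\ge2N$. Thus $k_*=\lceil297\mathcal N\rceil$ satisfies $k_*\le300\mathcal N$ and $r_{k_*}\le r_0/2$. The same argument started at any index $i$ gives $r_{i+k_*}\le r_i/2$, and the theorem follows. □

By (3.6), $\|z_l-z_k\|\le2r_k$ for $l\ge k$. So, under the hypotheses of Theorem 3.7, $\{z_k\}$ converges in norm to a solution at the same linear rate. We can now state the matching bounds.

**Theorem 3.8.** *Let $\kappa\ge2$ and $\delta\in[0,1]$.*

(i) *There are a problem in $\mathcal P(\kappa,\delta)$ and a point $z_0\notin\Gamma$ such that, with an absolute constant $c_2$,*

$$d(z,\Gamma)\ge\frac12\exp\Big(-\frac{c_2k}{\kappa+\delta\kappa^2}\Big)\,r_0\qquad\text{for all } k\ge0 \text{ and } z\in X_k.$$

(ii) *For every problem in $\mathcal P(\kappa,\delta)$ and every $z_0$, Algorithm 1 with $\alpha=1$ and $\gamma=1-(\delta+1/\kappa)/3$ satisfies*

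$$r_k\le2\cdot2^{-k/(3600(\kappa+\delta\kappa^2))}\,r_0.$$

*Proof.* (i) Suppose that $\delta\kappa\ge32c_1$. Apply Theorem 3.3 to $A=\operatorname{diag}(0,1,\sqrt{1-\delta/2})$, with $\delta/2$ in place of $\delta$. Then $\beta\ge\delta/32$, so $\beta\kappa\ge c_1$ and $\beta\kappa^2\ge(\kappa+\delta\kappa^2)/64$, as required.

Otherwise $\kappa+\delta\kappa^2\le33c_1\kappa$, and a version of the classical chain example [17] suffices. Let $q=1-\sqrt2/\kappa$, which is at least $e^{-3/\kappa}$. Take $H_2=Q=\{0\}$ and $H_1=H_3=\ell^2$, with coordinates $x(0),x(1),\dots$, and set

$$(Ax)(j)=\frac{x(2j+1)-qx(2j)}{\sqrt{1+q^2}},\qquad C=\{x:\ x(0)=1,\ x(2j)=qx(2j-1)\text{ for } j\ge1\}.$$

Then $AA^*=I$, and the only solution is $x^*(j)=q^j$. If $U$ is the right shift and $x\in C$, then

$$(1-q)\|x-x^*\|\le\|(I-qU)(x-x^*)\|=\sqrt{1+q^2}\,\|Ax\|.$$

So the problem belongs to $\mathcal P(\kappa,0)\subseteq\mathcal P(\kappa,\delta)$.

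The map $R_T$ acts linearly on each of the blocks $\{0,1\},\{2,3\},\dots$. The map $R_S$ acts on each of the blocks $\{0\},\{1,2\},\{3,4\},\dots$, linearly on all but the first. Take $z_0=0$. By induction, every $x\in X_k$ vanishes at all indices $j\ge2k$. Hence $\|x-x^*\|\ge q^{2k}\|x^*\|\ge e^{-6k/\kappa}r_0$.

In both cases $c_2=198c_1$ suffices.

(ii) Here $\gamma\ge1/2$, $\nu=(1+\delta\kappa)/(3\kappa)$ and $1+\kappa\eta=\frac43(1+\delta\kappa)$. Therefore
$$\mathcal N\le\tfrac{32}3(\kappa+\delta\kappa^2)+1\le12(\kappa+\delta\kappa^2),$$
and Theorem 3.7 applies. □

The convergence theorem of [6] assumes no regularity. In that setting we measure the error by $\operatorname{res}(z)=d(z,S)+\|Tz\|$.

**Corollary 3.9.** *Fix $k\ge1$ and $\delta\in[0,1]$, and let $\varepsilon_k=1/k+\sqrt{\delta/k}$.*

(i) *There are a consistent problem satisfying (1.4) and a point $z_0\notin\Gamma$ such that $\operatorname{res}(z)\ge\frac1{12}e^{-c_2}\varepsilon_kr_0$ for all $z\in X_k$.*

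(ii) *For every consistent problem satisfying (1.4), Algorithm 1 with $\alpha=1$ and $\gamma=1-(\delta+1/k)/4$ produces an average $\bar u=\frac1k\sum_{j<k}u_j\in X_k$ with $\operatorname{res}(\bar u)\le7\varepsilon_kr_0$.*

*Proof.* (i) Take $\kappa=4/\varepsilon_k\ge2$. If $\varepsilon_k\le2/k$, then $\kappa\ge2k$. Otherwise $\varepsilon_k\le2\sqrt{\delta/k}$ and $\delta\kappa^2\ge4k$. In both cases Theorem 3.8(i) gives $d(z,\Gamma)\ge\frac12e^{-c_2}r_0$ on $X_k$. On the other hand,

$$d(z,\Gamma)\le d(z,S)+\kappa\|TP_Sz\|\le(1+\kappa)\operatorname{res}(z)\le6\operatorname{res}(z)/\varepsilon_k.$$

(ii) We have $\bar u\in S$, $\gamma\ge1/2$, $\eta\le5\nu$ and $\|g_j\|\le r_0$. By (3.8), $\bar g\le r_0/\sqrt{\nu k}$ for $N=k$. Then (3.9) gives $\|T\bar u\|\le(2/k+10\sqrt{\nu/k})\,r_0\le7\varepsilon_kr_0$. □

## 4. Worst-case examples for constant parameters

The two examples below can be solved exactly. They show that Theorem 3.7 has the correct order in all four parameters. Fix $\kappa\ge2$, $\delta\in[0,1]$, $\alpha\in(0,2)$ and $\gamma\in(0,1)$, and recall that $\nu=1-\gamma$ and $\eta=\nu+\delta$.

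**Example 4.1.** Let $H_1=H_2=H_3=\mathbb R$, $A=1$ and $B=0$, so that $g(x,y)=(x,0)$. The choices $S=\mathbb R^2$ and $S=\{0\}$ both give problems in $\mathcal P(\kappa,\delta)$.

- If $S=\mathbb R^2$ and $z_0=(1,0)$, then $r_k=|1-\alpha\gamma|^k$.
- If $S=\{0\}$ and $z_0=(1,0)$, then $r_k=|1-\alpha\nu|^k$.
- If $S=\{0\}$ and $z_0=(0,1)$, then $r_k=|1-(2-\alpha)|^k$.

**Example 4.2.** Suppose that $(\kappa\eta)^2\ge512$, and define

$$\sigma=\frac{128\gamma\nu}{(\kappa\eta)^2}\le\frac{\gamma\nu}4,\qquad a=\frac{\nu-\sigma}{1-\sigma},\qquad \mu=\sqrt{\frac{a(\gamma-\sigma)}{\sigma}},\qquad \psi=\arctan\frac a\mu,\qquad \tau=\frac\delta4.$$

Then $3\nu/4\le a\le\nu$, $9/4\le\mu^2\le\gamma\nu/\sigma$ and $\cos^2\psi\ge1/2$. In $\mathbb R^3$, with standard basis $e_1,e_2,e_3$, set

$$v=(\sin\psi,\cos\psi,0),\qquad f=(\cos\psi,-\sin\psi,0),\qquad w=\frac\tau\mu f+\sqrt{1-\frac{\tau^2}{\mu^2}}\;e_3.$$

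The vectors $v$ and $w$ are orthonormal. Take $H_1=C=\mathbb R$, $H_2=\mathbb R^2$, $Q=\{0\}$ and $H_3=\mathbb R^3$. Let $T=[A,-B]$ be the positive semidefinite square root of

$$\frac{vv^{\top}+ww^{\top}-\tau(vw^{\top}+wv^{\top})}{1+\tau}.$$

The eigenvalues of $T^*T$ are $0$, $1$ and $(1-\tau)/(1+\tau)\ge1-\delta/2$, so (1.4) holds. Since $S=\mathbb Re_1$ and

$$\|Te_1\|^2\ge\frac{\langle v,e_1\rangle^2+\langle w,e_1\rangle^2}2=\frac{\cos^2\psi}{2\mu^2}(a^2+\tau^2)\ge\frac{\sigma\eta^2}{128\gamma\nu}=\frac1{\kappa^2},$$

we have $\Gamma=\{0\}$, and (1.3) holds as well.

Start from

$$z_0=v+\mu f=\Big(\frac\gamma\sigma\sin\psi,\ \frac\gamma{1-\sigma}\cos\psi,\ 0\Big).$$

From $\langle v,z_0\rangle=1$ and $\langle w,z_0\rangle=\tau$ we get $T^*Tz_0=(1-\tau)v$, and hence $g(z_0)=v$. Algorithm 1 subtracts $\alpha\gamma\sin\psi$ from the first coordinate and adds the corresponding coordinates of $\alpha(\gamma v-z_0)$ to the other two. This gives $z_1=(1-\alpha\sigma)z_0$. By homogeneity, $r_k=(1-\alpha\sigma)^kr_0$ for all $k$.

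**Theorem 4.3.** *For all $\kappa\ge2$, $\delta\in[0,1]$, $\alpha\in(0,2)$ and $\gamma\in(0,1)$, there are a problem in $\mathcal P(\kappa,\delta)$ with $\dim(H_1\times H_2)\le3$ and a point $z_0\notin\Gamma$ for which Algorithm 1 satisfies*

$$r_k\ge e^{-2400k/\mathcal N}\,r_0\qquad(k\ge0).$$

*Proof.* If $(\kappa\eta)^2<512$, let $\theta=\min\{\alpha\gamma,\alpha\nu,2-\alpha\}$. These three numbers sum to $2$, so $\theta\le2/3$. Moreover,

$$\mathcal N\le24^2\Big(\frac1{\alpha\gamma}+\frac1{\alpha\nu}\Big)+\frac1{2-\alpha}\le\frac{1200}\theta.$$

Otherwise, let $\theta=\min\{\alpha\sigma,2-\alpha\}\le1/8$, with $\sigma$ as in Example 4.2. Then
$$\mathcal N\le\frac{256}{\alpha\sigma}+\frac1{2-\alpha}\le\frac{257}\theta.$$

In both cases one of the examples has $r_k=(1-\theta)^kr_0\ge e^{-2\theta k}r_0$, which proves the claim. □

Table 1 lists some consequences of Theorems 3.7, 3.8 and 4.3.

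TABLE 1. Worst-case number of projections per halving of the error on $\mathcal P(\kappa,\delta)$, up to absolute constants. Algorithm 1 is run with $\alpha=1$.

| Method | General $\delta$ | $\delta=0$ | $\delta=\kappa^{-1/2}$ | $\delta=1/2$ |
|---|---|---|---|---|
| Algorithm 1, $\gamma=1/2$ | $\kappa^2$ | $\kappa^2$ | $\kappa^2$ | $\kappa^2$ |
| Algorithm 1, $\gamma=1-1/\kappa$ | $\kappa+\delta^2\kappa^3$ | $\kappa$ | $\kappa^2$ | $\kappa^3$ |
| Algorithm 1, $\gamma=1-(\delta+1/\kappa)/3$ | $\kappa+\delta\kappa^2$ | $\kappa$ | $\kappa^{3/2}$ | $\kappa^2$ |
| Best method within Definition 2.1 | $\kappa+\delta\kappa^2$ | $\kappa$ | $\kappa^{3/2}$ | $\kappa^2$ |

The second row is the tuning suggested by the subspace theory of [11]. It is optimal in order for $\delta=0$. For any fixed $\delta>0$ and large $\kappa$, it is slower in the worst case than the untuned choice $\gamma=1/2$.

## 5. The conclusion

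On $\mathcal P(\kappa,\delta)$, suitably tuned constant parameters give Algorithm 1 of [6] the order $\kappa+\delta\kappa^2$. No schedule, averaging or restart within Definition 2.1 improves on it by more than a constant factor. The constants have not been optimized.

The restriction to Definition 2.1 is essential. Restarted inertial methods achieve $O(\kappa)$ [9]. So does the exact reflection in $\ker T$, as one sees by applying Theorem 3.8(ii) with $\Pi$ in place of $T$. Our results do not cover Algorithm 2 of [6], which projects onto half-spaces. We also leave open whether the optimal order can be reached without estimates of $\kappa$ and $\delta$.
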